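# How Much Is a Contaminated Phase I Sample Worth? Sharp Dimension-Free Bounds for Normal Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimates and control limits for a high-dimensional process must be obtained from a Phase I sample that is small and may contain outliers. We determine the worst-case cost of the outliers when the in-control observations are independent and multivariate normal. Any real statistic of $n$ clean observations can be replaced by a statistic of $m=O(n\log(1/\delta)+s\sqrt n)$ observations that, with probability $1-\delta$, lies between the $1/3$ and $2/3$ quantiles of the original one, even after an adversary replaces $s$ observations. No condition is placed on the dimension, mean or covariance matrix. Thus a sample with a small contamination rate $\varepsilon$ is worth at least order $\min(m,\varepsilon^{-2})$ clean observations, for every test and every real estimator. We deduce that any fixed chart run on $n$ observations can be calibrated to a false alarm probability $\alpha\le 1/4$ with relative error of order $\{\sqrt{n\log(1/\alpha)}+\log(1/\alpha)\}(m^{-1/2}+\varepsilon)$, whenever this quantity is small. Both bounds are optimal in the worst case up to universal constants. The results concern sample size: the constants are large and the construction is not computationally efficient.

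## 1 Introduction

A control chart is only as good as the reference data from which it is set up. In Phase I, a historical sample is used to estimate the in-control state and to place the control limit. When the number $p$ of quality characteristics is large, two difficulties occur together. The sample size $m$ may be far smaller than $p$, so the in-control distribution cannot be estimated. The sample may also contain outliers, which in high dimension need not look unusual.

Jensen et al. (2006) reviewed the effect of estimation error on control charts. Gandy and Kvaløy (2013) and Does et al. (2020) discussed limits whose performance is guaranteed conditionally on the Phase I sample. Vargas (2003) protected Hotelling's $T^2$ chart against outliers with high-breakdown estimators, which need $m>p$. For $p>m$, Ro et al. (2015) introduced the reweighted minimum diagonal product (RMDP) estimator. Ebadi et al. (2021), the starting point of this paper, built a Phase I chart on it, using a Cornish–Fisher limit and a correction fitted by simulation. Their theory assumes weak correlation and $p=o(m^2)$, and they assess the effect of contamination by simulation. Behind their work lies a question that concerns every chart: how many observations, and how few outliers, does a Phase I analysis need in order to behave as it would on clean data?

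Such questions have been answered one problem at a time. Huber (1965) and Vallinayagam et al. (2026) treated tests between two simple hypotheses. Chen et al. (2018) found the minimax rates for a normal mean vector and covariance matrix. Narayanan (2022) and Canonne et al. (2023) determined, up to logarithmic factors, the sample size for testing a high-dimensional normal mean. For an arbitrary statistic of $n$ observations, the standard protection is a median over disjoint blocks (Nemirovsky and Yudin 1983), which needs order $ns$ observations against $s$ outliers. In the related setting of privacy, Linder et al. (2025) and Steinke and Steinke (2025) used overlapping subsets instead. However, no method valid for all distributions can improve on the order $ns$, as we recall in Section 3.

We show that for normal data $ns$ can be replaced by $s\sqrt n$, for every statistic and in every dimension, with no logarithmic loss. To our knowledge, no bound of this generality has been published. We then find the worst-case Phase I sample size for calibrating a chart, as a function of its horizon, its false alarm probability, the required accuracy and the number of outliers. This covers strongly correlated processes and subgroups of size greater than one, two cases left open by Ebadi et al. (2021). Up to a constant, no chart is harder to calibrate than the univariate $\bar X$ chart.

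Section 2 gives the construction and the upper bounds. Section 3 proves the matching lower bounds, Section 4 contains two applications, and Section 5 discusses the limitations. The longer proofs are in the appendices.

## 2 Proposed Method

We first construct a robust version of an arbitrary statistic, and then use it to set control limits.

### 2.1 Robust version of an arbitrary statistic

**Assumption 1.** The rows of the clean Phase I sample $X\in\mathbb R^{m\times p}$ are independent with common law $P=N_p(\mu,\Sigma)$. Both parameters are unknown, and $\Sigma$ may be singular.

**Assumption 2.** The observed sample $\widetilde X$ is an *$s$-contamination* of $X$, that is, it differs from $X$ in at most $s$ rows.

A statement about $\widetilde X$ holds *with confidence $1-\delta$ against $s$ outliers* if there is an event for $X$, of probability at least $1-\delta$, on which it holds for every $s$-contamination. The outliers may therefore be chosen with full knowledge of the clean data. Throughout, $0<\delta\le1/8$, all sets and functions are Borel, $Pg=\int g\,dP$, and $c,C$ are positive universal constants that may change from line to line.

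**Theorem 1.** *Suppose that*
$$m\ \ge\ C\{n\log(1/\delta)+s\sqrt n\}.\tag{1}$$

*(a) For every statistic $T:\mathbb R^{n\times p}\to\mathbb R$ there is a statistic $T^*:\mathbb R^{m\times p}\to\mathbb R$, depending only on $T$ and $m$, with the following property. Under Assumptions 1 and 2, if $P^n(T<a)\le1/3$ and $P^n(T>b)\le1/3$, then*
$$a\le T^*(\widetilde X)\le b$$
*with confidence $1-\delta$ against $s$ outliers.*

*(b) One can assign to each $x\in\mathbb R^{m\times p}$ a family $\mathcal A(x)$ of subsets of $\mathbb R^{n\times p}$ that is closed under taking supersets, has no two disjoint members, and has the following property. Under Assumptions 1 and 2, if $P^n(A)\ge2/3$, then $A\in\mathcal A(\widetilde X)$ with confidence $1-\delta/2$ against $s$ outliers.*

The proof is in Appendix A. For fixed $\delta$ and $\varepsilon=s/m$, condition (1) holds whenever $n\le c\min(m,\varepsilon^{-2})$.

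We describe the construction for $\mu=0$, to which Appendix A reduces the general case. To estimate the mean of a function of $n$ observations, we integrate out its arguments one at a time, using a few Phase I rows for each. If $x$ consists of $q$ clean rows, then $x'u$ has law $P$ for every unit vector $u$, as in the rotation tests of Langsrud (2005). A suitably trimmed average over $u$ resists one outlier. It is biased, however, and the bias would accumulate over $n$ steps.

The main point is that the part removed by trimming is a small multiple of another *order-preserving* average. We restore that part exactly by a coin toss, in the spirit of randomized debiasing (Rhee and Glynn 2015). Doing so creates $q$ new arguments, but it happens so rarely that the number of arguments still decreases on average.

Let $q$ be a large universal integer, fixed in Lemma A.1, and put $\gamma=1/(4q)$ and $\beta=\gamma/3$. Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^q$. For $i\ne j$, let $\sigma_{ij}$ be the uniform law on its section $\{u_i=u_j=0\}$. For a subset $A$ of the sphere, define
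$$\psi(A)=\min\Big\{1,\frac{(\sigma(A)-\beta)_+}{1-2\beta}\Big\},\qquad U(A)=\min\Big\{1,\frac2\beta\min_i\sum_{j\ne i}\sigma_{ij}(A)\Big\}.$$
The robust part and the remainder are
$$\mathcal H(A)=\operatorname{median}\{1-U(A^c),\ \psi(A),\ U(A)\},\qquad \mathcal R(A)=\frac{\sigma(A)-(1-\gamma)\,\mathrm E\,\mathcal H(OA)}{\gamma},\tag{2}$$
where $O$ is a uniformly random orthogonal matrix. For bounded $g:\mathbb R^p\to\mathbb R$ and $x\in\mathbb R^{q\times p}$, put
$$\mathcal H(g;x)=t_0+\int_{t_0}^\infty\mathcal H\{u:g(x'u)>t\}\,dt,$$
where $t_0<\inf g$ is arbitrary. Define $\mathcal R(g;x)$ in the same way.

Now let $f$ be a bounded function of several arguments in $\mathbb R^p$. Write $y$ for all of them but the last, and $g=f(y,\cdot)$. An *elimination* uses two data matrices $x^{(1)},x^{(2)}\in\mathbb R^{q\times p}$ and two independent Bernoulli$(\gamma)$ coins $\xi_1,\xi_2$. It replaces $f$ by
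$$Sf=\frac12\sum_{i=1}^2\big\{(1-\xi_i)\,\mathcal H(g;x^{(i)})+\xi_i\,\mathcal R(g;z^{(i)})\big\}.\tag{3}$$
The arguments of $Sf$ are $y$ and, for each $i$ with $\xi_i=1$, the $q$ rows of $z^{(i)}$. If $f$ has no arguments, then $Sf=f$. We call the $2q$ positions filled by data the *slots* of the elimination.

**Algorithm 1: Robust evaluation of $\phi:\mathbb R^{n\times p}\to[0,1]$**

*Step 1.* Let $k=\lceil\sqrt n\rceil$. Take $80qk^2$ Phase I rows, permute them at random, and divide them into $20k$ pools of $4qk$ rows. Toss the coins for $20k^2$ eliminations. Set $f=\phi$.

*Step 2.* For each pool in turn, perform a *round*. Apply the next $k$ eliminations to $f$, filling their $2qk$ slots with distinct rows of the pool. Replace $f$ by the average of the result over all ways of filling the slots, with the coins held fixed.

*Step 3.* If no argument remains, record the constant $f$. Otherwise record $1/2$.

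*Step 4.* Output $\phi^\circ$, the mean of the recorded value over the permutation and the coins.

**Lemma 1.** *The map $\phi\mapsto\phi^\circ$ preserves order, and $(1-\phi)^\circ=1-\phi^\circ$. There is a universal $c_0>0$ such that, under Assumption 1 with $\mu=0$, some function $\Omega(X)\ge0$ satisfies $\mathrm E\,\Omega\le(P^n\phi)^{1/2}$ and*
$$\phi^\circ(\widetilde X)\le\Omega(X)+1/10$$
*for every $s$-contamination with $s\le c_0\sqrt n$.*

This lemma is also proved in Appendix A.

### 2.2 Finite sample control limits

A chart run on $n$ observations is described by a statistic $M:\mathbb R^{n\times p}\to\mathbb R$, and it signals when $M>h$. A chart for individual observations has $n=1$. For a MEWMA, CUSUM or variable-selection chart run over a horizon $n$, the statistic $M$ is the largest plotted value. We regard $M$ as fixed. It may contain estimates from data independent of $X$, in which case we condition on them.

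Let $0<\alpha\le1/4$ and $0<\eta\le1/2$. Call a limit $h$ *$\eta$-accurate* if
$$P^n(M>h)\le(1+\eta)\alpha\quad\text{and}\quad P^n(M\ge h)\ge(1-\eta)\alpha.$$
When $M$ has a continuous distribution, this says that the false alarm probability is within $\eta\alpha$ of $\alpha$. Put
$$L=\log(1/\alpha),\qquad\kappa=\sqrt{nL}+L.$$

**Theorem 2.** *Suppose that*
$$m\ \ge\ C\Big\{\frac{\kappa^2}{\eta^2}\log(1/\delta)+\frac{s\kappa}{\eta}\Big\}.\tag{4}$$
*For every chart $M$ there is a limit $\widehat h(\widetilde X)$ that, under Assumptions 1 and 2, is $\eta$-accurate with confidence $1-\delta$ against $s$ outliers.*

By Theorem 1, it is enough to find an accurate limit from clean data. For this we use the following lemma, proved in Appendix B.

**Lemma 2.** *From $n_0\le C\kappa^2$ clean observations one can compute a probability measure $\widehat P$ on $\mathbb R^{n\times p}$ such that, for every normal $P$ and every set $A$,*
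$$\mathrm E\,\widehat P(A)=P^n(A),\qquad\mathrm E\,\widehat P(A)^2\le C\max\{P^n(A),\alpha\}^2.$$

**Proof of Theorem 2.** The $\eta$-accurate limits form a nonempty closed interval $[a,b]$, and
$$P^n(M\ge a)\ge(1+\eta)\alpha,\qquad P^n(M>b)\le(1-\eta)\alpha.$$
Let $\bar P$ be the average of $K$ independent copies of $\widehat P$, and let $T=\inf\{t:\bar P(M>t)\le\alpha\}$. If $T<a$, then $\bar P(M\ge a)\le\alpha$. If $T>b$, then $\bar P(M>b)>\alpha$. By Lemma 2 and Chebyshev's inequality, each event has probability at most $C/(K\eta^2)$, which is at most $1/3$ for a suitable $K$ of order $\eta^{-2}$. The statistic $T$ then uses at most $C\kappa^2/\eta^2$ observations. Take $\widehat h=T^*$ from Theorem 1. ∎

## 3 Performance evaluation

We evaluate the method against all possible procedures. The next theorem shows that the bounds are already tight for the univariate sample mean.

**Theorem 3.** *Let $p=1$.*

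*(a) Let $T$ be the mean of $n$ observations. If some statistic has the property in Theorem 1(a) for every normal $P$, then $m\ge c\{n\log(1/\delta)+s\sqrt n\}$.*

*(b) Let $M=n^{-1/2}\sum_{t=1}^nY_t$. If some limit has the property in Theorem 2 for every normal $P$, then $m\ge c\{\kappa^2\eta^{-2}\log(1/\delta)+s\kappa/\eta\}$.*

**Proof.** We use the standard two-point method. Let $P_0=N(0,1)$ and $\mathrm{KL}(P_1\|P_0)\le2\tau^2$. Suppose that a statistic lies in $I_i$ under $P_i$ with confidence $1-\delta$ against $s$ outliers, where $I_0\cap I_1=\emptyset$. The Bretagnolle–Huber inequality (Tsybakov 2009, Chapter 2) gives $2\delta\ge\frac12e^{-2m\tau^2}$. Hence $m\ge\log(1/\delta)/(6\tau^2)$.

By Pinsker's inequality, samples from $P_0$ and $P_1$ can be coupled so that the number of differing rows has mean at most $m\tau$. When both confidence events occur, that number exceeds $s$. This has probability at least $3/4$, so $m\ge3s/(4\tau)$.

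For (a), take $\tau=n^{-1/2}$ and $P_1=N(\tau,1)$. The intervals between the $1/3$ and $2/3$ quantiles of $T$ have half-width less than $0.44\tau$, so they are disjoint.

For (b), take $P_1=N(\tau,(1+\tau)^2)$. Its divergence from $P_0$ is $\tau+\tau^2-\log(1+\tau)\le2\tau^2$. Let $z_1<z_2$ be the upper $(1+\eta)\alpha$ and $(1-\eta)\alpha$ quantiles of $N(0,1)$, and note that $z_1\ge c\sqrt L$. The accurate limits under $P_0$ form $[z_1,z_2]$. Those under $P_1$ are at least $z_1+\tau(\sqrt n+z_1)$. Since the normal hazard rate at $z$ is at least $z$,
$$z_1(z_2-z_1)\le\log\frac{1+\eta}{1-\eta}\le3\eta.$$
Also $z_1(\sqrt n+z_1)\ge c\kappa$. The two intervals are therefore disjoint for $\tau=C\eta/\kappa$. ∎

Table 1 summarizes the results for fixed $\delta$ and $\eta$. These are worst-case orders, and a particular statistic may tolerate more outliers.

**Table 1.** Optimal worst-case orders, for arbitrary $p$ and $\Sigma$.

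| Task | Phase I size | Tolerable contamination rate |
|---|---|---|
| Reproduce a statistic of $n$ observations | $n$ | $n^{-1/2}$ |
| Calibrate a chart for individuals | $\log^2(1/\alpha)$ | $1/\log(1/\alpha)$ |
| Calibrate a chart over horizon $n$ | $\kappa^2$ | $1/\kappa$ |

Some distributional assumption is necessary. For $n\ge2$, the maximum of $n$ observations distinguishes Bernoulli$(0)$ from Bernoulli$(2/n)$ with error probabilities below $1/3$. The coupling argument above shows that doing so against $s$ outliers requires $m\ge3ns/8$.

## 4 Applications

### 4.1 Screening a high-dimensional Phase I sample

Ebadi et al. (2021) screen the Phase I observations with the distance
$$M(y)=(y-\widehat\mu)'\widehat D^{-1}(y-\widehat\mu),$$
where $\widehat\mu$ and the diagonal matrix $\widehat D$ are RMDP estimates. Their limit can be replaced as follows. Split the sample into halves. From each half, compute this distance or any other real-valued statistic of one observation. Use the other half to compute the limit of Theorem 2 with $n=1$ and $\alpha=\alpha_0/m$, and flag the observations in that half whose statistic exceeds it.

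**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and that the positions and values of the outliers are independent of $X$. Fix $\alpha_0\in(0,1)$, and let $m\to\infty$ with a known bound $s=o(m/\log m)$. For a suitable $\eta\to0$, both limits are $\eta$-accurate with probability tending to one, and the probability of flagging any in-control observation is at most $\alpha_0+o(1)$. Both statements are uniform in $p$, $\mu$ and $\Sigma$.*

**Proof.** Here $\kappa=O(\log m)$. Take $\delta=1/m$ and $\eta=C\kappa\{s/m+(m^{-1}\log m)^{1/2}\}$, which tends to zero. Condition on the half that defines $M$. The clean rows of the other half are still independent with law $P$, so Theorem 2 applies. With probability at least $1-\delta$, the limit is accurate, and hence at least the smallest accurate limit $a$. Given the conditioning, $a$ is not random. Thus the probability of a false signal in this half is at most $\delta+\lceil m/2\rceil(1+\eta)\alpha$. Add the bounds for the two halves. ∎

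The estimates $\widehat\mu$ and $\widehat D$ need not be consistent. Their quality affects the power of the chart but not this false alarm guarantee.

### 4.2 Tests and estimators

**Corollary 2.** *Suppose that Assumptions 1 and 2 and condition (1) hold.*

*(a) If two families of normal laws can be distinguished from $n$ clean observations with both error probabilities at most $1/3$, then they can be distinguished with confidence $1-\delta$ against $s$ outliers.*

*(b) Let $T$ take values in a separable metric space. Suppose that $P^n\{\operatorname{dist}(T,\theta(P))\le r\}\ge2/3$ throughout a family of normal laws, for a known $r>0$. Then some estimator is within $3r$ of $\theta(P)$ throughout that family, with confidence $1-\delta$ against $s$ outliers.*

**Proof.** Part (a) is Theorem 1(a) for a statistic with values in $\{0,1\}$. For (b), output the first point $t$ of a fixed countable dense set for which $\{\operatorname{dist}(T,t)\le2r\}\in\mathcal A(\widetilde X)$, or a default point if there is none. With the stated confidence, $\{\operatorname{dist}(T,\theta(P))\le r\}\in\mathcal A(\widetilde X)$. Then such a $t$ exists and the two events intersect, so $\operatorname{dist}(t,\theta(P))\le3r$. ∎

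Part (b) applies, for example, to any estimator of the traces of powers of the correlation matrix that enter a Cornish–Fisher limit.

As an example of (a), let $\Sigma=I$ and test $\mu=0$ against $|\mu|\ge\Delta$, where $\Delta\le1$. The clean sample size $O(\sqrt p/\Delta^2)$ remains sufficient for all $\varepsilon\le c\Delta p^{-1/4}$. In this range, the general theorem recovers the bound of Narayanan (2022) and Canonne et al. (2023) without its logarithmic factors. Their results also cover larger $\varepsilon$, and Canonne et al. give an efficient algorithm.

## 5 Conclusion

For independent normal observations, a Phase I sample of size $m$ can absorb order $\sqrt m$ arbitrary outliers at the cost of a constant factor in sample size. This holds for every test and real statistic, in every dimension and under any correlation. Together with the clean-data bound of Lemma 2, it determines the worst-case cost of calibrating a control chart up to a universal constant.

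These results establish what is statistically possible. Algorithm 1 involves deeply nested averages, its constants are large, and we have not implemented it. Efficient versions for particular charts remain to be found. The proofs also rely on exact normality, and it is open which other families of distributions allow the order $s\sqrt n$.

## Appendix A

This appendix proves Lemma 1 and Theorem 1. We use the following result.

**Sampling theorem** (Klartag and Regev 2011, Theorem 5.2 of the arXiv version). *Let $f_1,f_2\ge0$ be bounded functions with mean one on the unit sphere of $\mathbb R^d$, and let $(w_1,w_2)$ be a uniformly random orthonormal pair. If $\lambda=\log(2\|f_1\|_\infty)\log(2\|f_2\|_\infty)\le cd$, then $|\mathrm Ef_1(w_1)f_2(w_2)-1|\le C\lambda/d$.*

We need one consequence. Let $\chi$ be a $[0,1]$-valued function on this sphere with mean $\bar\chi\ge\beta/2$. For a uniformly random unit vector $w$,
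$$\Pr\{\text{the mean of }\chi\text{ on the sphere of }w^\perp\text{ is below }0.9\bar\chi\}\le2\exp\{-cd/\log(4/\beta)\}.\tag{5}$$
Indeed, if this event has positive probability, take $f_1=\chi/\bar\chi$ and let $f_2$ be its normalized indicator. Then either $\lambda>cd$ or $C\lambda/d\ge0.1$, and both alternatives give (5).

**Lemma A.1.** *If $q$ is a sufficiently large universal constant, each $\mathcal K\in\{\mathcal H,\mathcal R\}$ is a nondecreasing set function with $\mathcal K(\emptyset)=0$ and $\mathcal K(A^c)=1-\mathcal K(A)$.*

**Proof.** The functions $\psi$ and $U$ are nondecreasing and vanish at $\emptyset$, and $\psi(A^c)=1-\psi(A)$. This gives every assertion except the monotonicity of $\mathcal R$.

We first note that $U(A)+U(A^c)\ge1$. To see this, choose a pair $\{i,j\}$ containing the minimizing indices for both $A$ and $A^c$. One of the two sets has $\sigma_{ij}$-measure at least $1/2$, and then its $U$-value is $1$. Consequently,
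$$\mathcal H(A)=\psi(A)-e(A)+e(A^c),\qquad\text{where } e(A)=(\psi(A)-U(A))_+.\tag{6}$$

Let $A\subset B$ and $D=B\setminus A$. If $e(A)=0$, then $e(A)-e(B)\le0$. If $e(A)>0$, then $e(A)-e(B)\le U(B)-U(A)$. In this case also $\sigma(A)>\beta$ and $U(A)<1$, so the minimizing index $i$ for $A$ satisfies $\sum_{j\neq i}\sigma_{ij}(A)<\beta/2$. Using this index to bound $U(B)$, we obtain in both cases
$$e(A)-e(B)\le\frac2\beta\,\mathbf 1\{\sigma(A)>\beta\}\sum_{i\ne j}\sigma_{ij}(D)\,\mathbf 1\{\sigma_{ij}(A)<\beta/2\}.\tag{7}$$

Assume that $\sigma(A)>\beta$, and replace $A,B$ by $OA,OB$. Let $W$ be a uniformly random subspace of codimension two, and let $\sigma_W$ be the uniform law on its unit sphere. Each term of the sum in (7) has mean
$$\mathrm E\big[\sigma_W(D)\mathbf 1\{\sigma_W(A)<\beta/2\}\big]=\int_D\Pr\{\sigma_{W_v}(A)<\beta/2\}\,d\sigma(v).$$
Here $W_v$ is spanned by $v$ and a uniformly random subspace $W_0$ of codimension two in $v^\perp$.

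Fix $v$, and write points of the sphere as $zv+\sqrt{1-z^2}\,w$ with $w\perp v$. Under $\sigma$, the coordinate $z$ has density $c_q(1-z^2)^{(q-3)/2}$. Under $\sigma_{W_v}$ it has density $c_{q-2}(1-z^2)^{(q-5)/2}$, and $c_{q-2}/c_q=(q-3)/(q-2)$. Under both laws, $w$ is uniform and independent of $z$. Let $\chi(w)$ be the probability of $A$ given $w$ when $z$ has the first density. Then $\chi$ has mean $\sigma(A)$ on the sphere of $v^\perp$, and
$$\sigma_{W_v}(A)\ge\frac{q-3}{q-2}\int\chi\,d\sigma_{W_0}.$$
Apply (5) in dimensions $q-1$ and $q-2$. The last integral is at least $0.81\beta$, except with probability at most $\theta_q=4\exp\{-c(q-2)/\log(48q)\}$. For large $q$ it follows that $\Pr\{\sigma_{W_v}(A)<\beta/2\}\le\theta_q$ for every $v$.

Thus $\mathrm E[e(OA)-e(OB)]\le2q^2\theta_q\,\sigma(D)/\beta$ for all $A\subset B$. The same bound applies to the pair $B^c\subset A^c$. By (6),
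$$\mathrm E\,\mathcal H(OB)-\mathrm E\,\mathcal H(OA)\le\Big(\frac1{1-2\beta}+\frac{4q^2\theta_q}\beta\Big)\sigma(D).$$
Since $\beta=1/(12q)$ and $\theta_q$ decays faster than every power of $q$, the factor in parentheses is at most $1/(1-3\beta)=1/(1-\gamma)$ for large $q$. By (2), $\mathcal R(B)\ge\mathcal R(A)$. ∎

It follows that $g\mapsto\mathcal K(g;x)$ preserves order and that $\mathcal K(a\pm g;x)=a\pm\mathcal K(g;x)$ for constants $a$. For the minus sign, note that the sets $\{g(x'u)>t\}$ and $\{g(x'u)\ge t\}$ have the same $\mathcal K$-value for all but countably many $t$. Eliminations and rounds inherit these properties. In particular, they map $[0,1]$-valued functions to $[0,1]$-valued functions.

Until the proof of Theorem 1, assume that $\mu=0$. We consider bounded random functions $f$ whose number $d$ of arguments may also be random. Put
$$\|f\|^2=\mathrm E\int f^2\,dP^d.$$
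Let $\bar f$ be $f$ with its last argument integrated against $P$, or $\bar f=f$ if $d=0$. Put $v(f)=\|f-\bar f\|$. This is a seminorm, and $v(f)\le\|f\|$.

**Lemma A.2.** *Let $f,f_1,f_2$ have the same arguments and be jointly independent of the coins and clean rows used in an elimination. Then:*

*(i) $\|Sf_1-Sf_2\|\le\|f_1-f_2\|$.*

*(ii) $\|Sf\|^2\le\|f\|^2-v(f)^2/2$.*

*(iii) For each slot $o$ there is a function $\omega_o(f)\ge0$, not involving the row in that slot, such that $|Sf-\bar f|\le\omega_o(f)$ whatever value is put in the slot. Moreover, $\|\omega_o(f)\|\le C_1v(f)$, where $C_1=1+q/\beta$.*

**Proof.** If $d=0$, take $\omega_o=0$. Otherwise condition on the functions, fix $y$, and let $g=f(y,\cdot)$. Write $\mathcal Eg$ for one of the two expressions in braces in (3), with its new arguments drawn independently from $P$. The law of $q$ independent centered normal rows is invariant under left multiplication by orthogonal matrices. Hence (2) gives
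$$\mathrm E[\mathcal Eg]=\mathrm E\int g(x'u)\,d\sigma(u)=Pg.$$

We now use the argument of Crandall and Tartar (1980). For $t\ge0$, monotonicity gives
$$(\mathcal Eg_1-\mathcal Eg_2-t)_+\le\mathcal E\max(g_1-t,g_2)-\mathcal Eg_2.$$
The right side has mean $P(g_1-g_2-t)_+$. Integrate over $t$, and add the same inequality with the indices exchanged, to get
$$\mathrm E(\mathcal Eg_1-\mathcal Eg_2)^2\le P(g_1-g_2)^2.$$
This proves (i). Taking $g_1=g$ and $g_2=Pg$ shows that $\operatorname{Var}(\mathcal Eg)\le\operatorname{Var}_P(g)$. Since $Sf$ averages two independent copies of $\mathcal Eg$, (ii) follows.

For (iii), suppose that $o$ is a row of $x=x^{(1)}$. Apply $\mathcal H\le U$ to the sets $\{g(x'u)>t\}$ with $t>Pg$, choosing the index $i=o$, and do the same for $-g$. This yields
$$|\mathcal H(g;x)-Pg|\le\frac2\beta\sum_{j\ne o}\int|g(x'u)-Pg|\,d\sigma_{oj}(u).$$
The right side does not involve row $o$, and its $L^2$ norm is at most $(2q/\beta)\operatorname{Var}_P(g)^{1/2}$. Define $2\omega_o(f)$ as the sum of this bound, $\xi_1|\mathcal R(g;z^{(1)})-Pg|$, and $|\mathcal Eg-Pg|$ for the second copy. Each of the last two terms has $L^2$ norm at most $\operatorname{Var}_P(g)^{1/2}$. Integrating the squared bounds over $y$ and $f$ completes the proof. ∎

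The next lemma bounds the effect of all contaminations of a pool by a single function of the clean data. It uses no union bound over the positions of the outliers, which is why no logarithm appears. Write $\mathcal G_xf$ for the result of a round with pool $x$.

**Lemma A.3.** *There is a universal $\Lambda>1$ with the following property. Let $0\le f\le1$ be independent of the coins and the clean pool $X$ of a round. There is a function $0\le\widehat f\le1$, determined by $f$, the coins and $X$, such that $\|\widehat f\|\le\|f\|$ and, pointwise,*
$$\mathcal G_{\widetilde X}f\le\widehat f+(\Lambda^r-1)/k$$
*for every $r\ge0$ and every $r$-contamination $\widetilde X$ of $X$.*

**Proof.** Let $\pi$ be an injection from the $2qk$ slots into the $4qk$ rows. Let $f_{\pi,t}$ be the result of the first $t$ eliminations on clean data. The numbers $v_t=v(f_{\pi,t-1})$ do not depend on $\pi$. Put $v_*^2=\sum_{t=1}^kv_t^2$. By Lemma A.2(ii) and convexity,
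$$\|\mathcal G_Xf\|^2\le\|f\|^2-v_*^2/2.\tag{8}$$

Call a set $J$ of slots *scattered* if it contains at most one slot from each elimination. For such a set, define $f^\pm_{\pi,J,t}$ like $f_{\pi,t}$, except that an elimination containing a slot $o\in J$ is replaced by the map $F\mapsto\bar F\pm\omega_o(F)$. By induction, monotonicity and Lemma A.2(iii), the result of the $k$ eliminations lies between $f^-_{\pi,J,k}$ and $f^+_{\pi,J,k}$, whatever values fill the slots in $J$. Put
$$\Delta_{\pi,J}=f^+_{\pi,J,k}-f^-_{\pi,J,k}\ge0,$$
and put $\Delta_{\pi,J}=0$ if $J$ is not scattered. This function depends on $\pi$ only through its restriction to the slots outside $J$.

For either sign, let $e_t=\|f^\pm_{\pi,J,t}-f_{\pi,t}\|$. At an ordinary elimination, $e_t\le e_{t-1}$ by Lemma A.2(i). At a replaced one, Lemma A.2(iii) gives
$$e_t\le e_{t-1}+C_1(v_t+e_{t-1})+C_1v_t.$$
Hence $\|\Delta_{\pi,J}\|\le4(1+C_1)^{|J|}\sum_{o\in J}v_{t(o)}$, where $t(o)$ is the elimination containing $o$. Let $\Delta_j$ be the average of $\Delta_{\pi,J}$ over all $\pi$ and all $J$ of size $j$, with $\Delta_j=0$ for $j>2qk$. Since $k^{-1}\sum_t v_t\le v_*/\sqrt k$,
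$$\|\Delta_j\|\le4j(1+C_1)^jv_*/\sqrt k.\tag{9}$$

Now let $R$ be the set of altered rows. We may assume that $|R|=r$. Suppose that $r\geq1$, and let $\pi$ be uniform. Two given rows enter the same elimination with probability at most $1/k$, so $\pi^{-1}(R)$ fails to be scattered with probability at most $r^2/k$. Therefore
$$\mathcal G_{\widetilde X}f\le\mathcal G_Xf+\frac{r^2}k+\sum_{J\ne\emptyset}\mathrm E_\pi\big[\Delta_{\pi,J}\,\mathbf 1\{\pi(J)\subset R\}\big].$$
Let $|J|=j$. Given $\pi$ outside $J$, the set $\pi(J)$ is a uniform $j$-subset of the remaining $2qk+j$ rows. It lies in $R$ with probability at most $\binom rj/\binom{2qk}j$. The last sum is thus at most
$$D_r=\sum_{j=1}^r\binom rj\Delta_j,$$
which depends on $R$ only through its size. By (9), $\|D_r\|\le C_2^rv_*/\sqrt k$ with $C_2=4(2+C_1)$.

Put $\lambda_r=(8C_2^2)^r/k$ and
$$\widehat f=\min\Big\{1,\ \mathcal G_Xf+\sum_{r=1}^{4qk}D_r^2/\lambda_r\Big\}.$$
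Since $D_r\le\lambda_r+D_r^2/\lambda_r$ and $\mathcal G_{\widetilde X}f\le1$, we have $\mathcal G_{\widetilde X}f\le\widehat f+\lambda_r+r^2/k$. This gives the pointwise bound with $\Lambda=24C_2^2$. For $r=0$ that bound is immediate.

Finally, $a^2-b^2\le2(a-b)$ for $0\le b\le a\le1$. Together with (8), this gives
$$\|\widehat f\|^2\le\|\mathcal G_Xf\|^2+2\sum_r\|D_r\|^2/\lambda_r\le\|f\|^2-\tfrac12v_*^2+\tfrac27v_*^2\le\|f\|^2.\qquad∎$$

**Proof of Lemma 1.** The first sentence follows from the properties stated after Lemma A.1.

While arguments remain, each elimination decreases their number by $1-2q\gamma=1/2$ in mean. The expected number of such eliminations is therefore at most $2n$. Since $20k^2\ge20n$, arguments remain at the end with probability at most $1/10$. This case contributes at most $1/20$ to $\phi^\circ$.

Fix the permutation in Step 1. Let $\widehat f_0=\phi$, and obtain $\widehat f_i$ by applying Lemma A.3 to $\widehat f_{i-1}$ and the $i$th clean pool. Then $\|\widehat f_{20k}\|\le\|\phi\|\le(P^n\phi)^{1/2}$. Let $r_i$ be the number of altered rows in pool $i$. Rounds preserve order and commute with the addition of constants. By induction, the function produced from $\widetilde X$ is therefore at most
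$$\widehat f_{20k}+\sum_{i=1}^{20k}(\Lambda^{r_i}-1)/k.$$

For any fixed set of at most $s$ altered rows, the random permutation makes each $r_i$ hypergeometric. Comparison with the binomial law (Hoeffding 1963, Theorem 4) gives $\mathrm E\Lambda^{r_i}\le\exp\{\Lambda s/(20k)\}$. Take $c_0=1/(40\Lambda)$. For $s\le c_0\sqrt n$, the displayed sum then has mean at most $2\Lambda s/k\le1/20$.

Let $\Omega(X)$ be the mean, over the permutation and the coins, of $\widehat f_{20k}\mathbf 1\{\text{no argument remains}\}$. Then $\mathrm E\,\Omega\le\|\widehat f_{20k}\|$, and the lemma follows. ∎

**Proof of Theorem 1.** We now allow any $\mu$. Let $P_+$ be the law of $(\zeta,\zeta\mu+e)$, where $\zeta\sim N(0,1)$ and $e\sim N_p(0,\Sigma)$ are independent. It is a *centered* normal law on $\mathbb R^{p+1}$. We can pass between $P$ and $P_+$ without knowing the parameters.

*From $P$ to $P_+$.* Draw $\zeta$ and let $\nu=\lceil\zeta^2\rceil+1$, so that $\mathrm E\nu\le3$. The vector
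$$w=(\zeta/\nu)\mathbf 1+\sqrt{(1-\zeta^2/\nu)/2}\;(1,-1,0,\dots,0)'\in\mathbb R^\nu$$
has length one and coordinate sum $\zeta$. With $\nu$ unused rows $X_i$, the vector $(\zeta,\sum_iw_iX_i)$ has law $P_+$. Repeating this on disjoint groups of rows gives independent vectors, and each outlier affects at most one of them.

*From $P_+$ to $P$.* Fix an integer $K$. Take $n_1>Kn$ independent rows from $P_+$, and let $\boldsymbol\zeta$ be their first column. If $|\boldsymbol\zeta|^2\ge Kn$, apply a Householder reflection, depending only on $\boldsymbol\zeta$, that makes the first $Kn$ entries of this column equal to one. Given $\boldsymbol\zeta$, the last $p$ coordinates of those $Kn$ rows are independent with law $P$. Divide them into $K$ blocks of $n$ rows.

For $A\subset\mathbb R^{n\times p}$, let $\phi_A$ indicate that $|\boldsymbol\zeta|^2\ge Kn$ and that more than half of these blocks lie in $A$. Then $\phi_A$ increases with $A$, and $\phi_A+\phi_B\le1$ for disjoint $A,B$. By Chebyshev's inequality, we can choose $K$ and $n_1/n$ to be universal constants such that
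$$P^n(A)\ge2/3\quad\Longrightarrow\quad P_+^{n_1}(1-\phi_A)\le10^{-3}.$$

*One block of data.* Algorithm 1 applied to $\phi_A$ needs $m_1\le Cn$ rows from $P_+$. Try to construct them from $m_0=30m_1$ Phase I rows. By Markov's inequality, the rows run out with probability at most $1/10$. Let $F_A$ be the mean of $\phi_A^\circ$ over the auxiliary variables $\zeta$, counting zero when the rows run out. By Lemma 1, $F_A$ increases with $A$, and $F_A+F_B\le1$ for disjoint $A,B$.

Suppose that $P^n(A)\ge2/3$. Apply Lemma 1 to $1-\phi_A$ and average over the auxiliary variables. This gives a function $\bar\Omega\ge0$ of the $m_0$ clean rows, with $\mathrm E\,\bar\Omega\le10^{-3/2}$, such that
$$F_A\ge0.8-\bar\Omega$$
whenever at most $c_0\sqrt n$ of those rows are altered. Call the block *good* if $\bar\Omega<0.3$. This has probability at least $7/8$.

*The whole sample.* Form $B=\lfloor m/m_0\rfloor$ disjoint blocks. Put $A\in\mathcal A(x)$ if $F_A>1/2$ in more than half of them. This family is closed under taking supersets. It has no two disjoint members, because any two majorities share a block.

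If $P^n(A)\ge2/3$, Hoeffding's inequality shows that at least $3B/4$ blocks are good, except with probability $e^{-B/32}$. At most $s/(c_0\sqrt n)$ blocks contain more than $c_0\sqrt n$ outliers. With a sufficiently large constant in (1), we have $e^{-B/32}\le\delta/2$ and $s/(c_0\sqrt n)<B/4$. This proves (b).

For (a), define
$$T^*(x)=\inf\{t\in\mathbb Q:\{T\le t\}\in\mathcal A(x)\},$$
replacing an infinite value by zero. This function is Borel, because each $F_A$ is built from integrals, minima and maxima of Borel functions. With confidence $1-\delta$, both $\{T\le b\}$ and $\{T\ge a\}$ belong to $\mathcal A(\widetilde X)$. The first membership gives $T^*\le b$. The second excludes $\{T\le t\}$ for every $t<a$, so $T^*\ge a$. ∎

## Appendix B

This appendix proves Lemma 2. The estimator is the classical Rao–Blackwell average over rotations, and the work lies in bounding its second moment without reference to $p$.

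Let $d=n+\lceil\kappa^2\rceil$ and $n_0=400d+1$. From $n_0$ clean rows, form the mean $\bar X$ and the $400d\times p$ matrix $Z$ of Helmert contrasts. The rows of $Z$ are independent $N_p(0,\Sigma)$ vectors, independent of $\bar X$. Let $V$ be a uniformly random $n\times400d$ matrix with orthonormal rows, and put
$$Y=\mathbf 1\bar X'+(I_n-\mathbf 1\mathbf 1'/n_0)^{1/2}\,VZ,\qquad\widehat P(A)=\Pr\nolimits_V(Y\in A).$$
For every $V$, the matrix $Y$ has law $P^n$, so $\widehat P(A)$ is unbiased. The construction commutes with affine maps of the observations. Replacing $A$ by its preimage, we may therefore assume that $P=N_p(0,I)$.

We prove the following claim below. If $\phi:\mathbb R^{n\times p}\to[0,1]$ and $\alpha_1=\max(P^n\phi,\alpha)$, then for independent copies $V_1,V_2$ of $V$,
$$\mathrm E\,\phi(V_1Z)\phi(V_2Z)\le C\alpha_1^2.\tag{10}$$

To deduce the lemma, let $a(\bar X)=\Pr(Y\in A\mid\bar X)$. Applying (10) conditionally on $\bar X$ gives
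$$\mathrm E\,\widehat P(A)^2\le C\{\alpha^2+\mathrm E\,a(\bar X)^2\}.$$
The mean $\bar Y$ of the rows of $Y$ has coordinatewise correlation $\sqrt{n/n_0}$ with $\bar X$, and the residuals of $Y$ are independent of both. Nelson's (1973) inequality states that $\|\mathrm E[f(G_1)\mid G_2]\|_2\le\|f(G_1)\|_{1+r^2}$ for standard normal vectors with coordinatewise correlation $r$. We apply it with $f(\bar Y)=\Pr(Y\in A\mid\bar Y)$. Since $n_0\ge nL$,
$$\mathrm E\,a(\bar X)^2\le P^n(A)^{2/(1+n/n_0)}\le e^2\max\{P^n(A),\alpha\}^2.$$
It remains to prove (10).

*Reduction to small correlations.* The cross-covariance between corresponding columns of $V_1Z$ and $V_2Z$ is $V_1V_2'$, which is distributed as the first $n$ columns of $V$. By rotation invariance, the first $d$ columns of $V$ are distributed as $BV_0$. Here $B$ is a symmetric $n\times n$ matrix, and $V_0$ is an independent, uniformly random $n\times d$ matrix with orthonormal rows. Thus $V_1V_2'$ is distributed as $B\Gamma$, where $\Gamma$ consists of the first $n$ columns of $V_0$.

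The singular values of an $n\times D$ standard normal matrix, $D\geq n$, exceed $\sqrt D+\sqrt n+t$ with probability at most $e^{-t^2/2}$. The same bound holds for falling below $\sqrt D-\sqrt n-t$ (Davidson and Szarek 2001). Write $V=(GG')^{-1/2}G$ with $G$ standard normal, and take $t=2\sqrt d$. It follows that $\|B\|_{\rm op}\le4/17<1/4$, except with probability $2e^{-2d}\le2\alpha^2$. Since $\phi\le1$, it suffices to prove (10) for a fixed $B$ with $\|B\|_{\rm op}\le1/4$.

*A derivative bound.* Let $g(z)=\mathrm E\,\phi((z+G)/\sqrt2)$, where $G$ is now an $n\times p$ standard normal matrix. For a symmetric $n\times n$ matrix $Q$, define the symmetric $p\times p$ matrix
$$(\mathcal D_Qg)_{jl}=\sum_{a,b}Q_{ab}\,\partial_{aj}\partial_{bl}\,g.$$
Let $\Theta$ be symmetric with Frobenius norm $\|\Theta\|_F=1$. Differentiating the normal density gives
$$\langle\Theta,\mathcal D_Qg(z)\rangle=\mathrm E\big[\phi((z+G)/\sqrt2)\,\Xi\big],$$
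where $\Xi$ is the centered quadratic form in $G$ with matrix $Q\otimes\Theta$. This matrix has Frobenius norm at most $\sqrt n\,\|Q\|_{\rm op}$ and operator norm at most $\|Q\|_{\rm op}$. The moment form of the Hanson–Wright inequality (Rudelson and Vershynin 2013) bounds $(\mathrm E|\Xi|^L)^{1/L}$ by $C\sqrt L$ times the first norm plus $CL$ times the second, and hence by $C\kappa\|Q\|_{\rm op}$. Hölder's inequality and $\alpha^{-1/L}=e$ now give
$$\|\mathcal D_Qg\|_F\le C\kappa\|Q\|_{\rm op}\,g^{1-1/L}\le C\kappa\|Q\|_{\rm op}(g+\alpha_1).\tag{11}$$

*A differential inequality.* For an $n\times n$ matrix $R$ with $\|R\|_{\rm op}<1$, put $H(R)=\mathrm E\,g(Z_1)g(Z_2)$. Here $Z_1,Z_2$ are jointly normal standard matrices with $\operatorname{Cov}(Z_{1,aj},Z_{2,tl})=R_{at}\mathbf 1\{j=l\}$. Define
$$w(\tau)=\mathrm E\,H(2\tau B\Gamma),\qquad0\le\tau\le1.$$
Then $w(0)\le\alpha_1^2$, and $w(1)$ is the left side of (10) given $B$.

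For $t\le n<j\le d$, rotating columns $t$ and $j$ of $V_0$ preserves its law. Differentiate $\mathrm E\,\Psi(\Gamma)$ twice in the angle, for a smooth function $\Psi$, and sum over $t$ and $j$. The outer products of the last $d-n$ columns of $V_0$ sum to $I-\Gamma\Gamma'$, so
$$(d-n)\,\mathrm E\langle\Gamma,\nabla\Psi(\Gamma)\rangle=\mathrm E\sum_{t=1}^n\operatorname{tr}\{(I-\Gamma\Gamma')\nabla_t^2\Psi(\Gamma)\},\tag{12}$$
where $\nabla_t^2$ is the Hessian in column $t$. Differentiation of a normal expectation with respect to its covariances (Price 1958) gives
$$\frac{\partial^2H}{\partial R_{at}\,\partial R_{bt}}=\sum_{j,l}\mathrm E\big[\partial_{aj}\partial_{bl}\,g(Z_1)\ \partial_{tj}\partial_{tl}\,g(Z_2)\big].$$

Take $\Psi(\Gamma)=H(2\tau B\Gamma)$ in (12), and put $Q=4\tau^2B(I-\Gamma\Gamma')B$, so that $\|Q\|_{\rm op}\le\tau^2$. By the Cauchy–Schwarz inequality and (11),
$$(d-n)\,\tau\,w'(\tau)=\mathrm E\langle\mathcal D_Qg(Z_1),\mathcal D_Ig(Z_2)\rangle\le C\kappa^2\tau^2\{w(\tau)+3\alpha_1^2\}.$$
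Since $d-n\ge\kappa^2$, integration gives $w(1)+3\alpha_1^2\le4e^C\alpha_1^2$. This proves (10) and Lemma 2. ∎
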